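\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tb}{\overline\tau}

\title{Uniform momentum and energy estimates and kinetic limit for the Cucker-Smale model with bounded time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the delayed Cucker-Smale model of Pignotti and Tr\'elat, in which momentum is not conserved and kinetic energy may increase. The delay is measurable and bounded, of any size, and the initial speeds are bounded. The potential is positive, Lipschitz, nonincreasing and satisfies Peetre's inequality, as $(1+r^2)^{-\beta}$ does for every $\beta\ge0$. With no connectivity assumption, we prove that the force due to outdated velocities has finite total impulse, that all agents have comparable influence on the mean velocity, and that an energy inequality holds. The bounds are uniform in time and in the number of agents. We then pass to the mean-field limit on the space of histories. Every limit solution with finite first moment splits into at most countably many flocks and a dispersing part. For nonintegrable potentials there is a single flock, and velocities and relative positions converge to their mean-field limits uniformly in time. For general continuous bounded potentials the momentum estimate fails, however small the delay.
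\end{abstract}

\section{Introduction}

Alignment models describe how a group of birds, robots or individuals can adopt a common motion through pairwise interactions. In the model of Cucker and Smale \cite{CS}, $N\ge2$ agents with positions $x_i\in\R^d$ and velocities $v_i\in\R^d$ obey
\[
\dot x_i=v_i,\qquad \dot v_i=\frac\lambda N\sum_{j=1}^N\psi_{ij}(t)(v_j-v_i),\qquad \psi_{ij}(t)=\psi(|x_i(t)-x_j(t)|).
\]
Here $\lambda>0$, and the classical potential is $\psi(r)=(1+r^2)^{-\beta}$. For $\beta\le1/2$ every solution flocks: the velocities align and the mutual distances stay bounded. For $\beta>1/2$ the group may break up (see \cite{CS,HL}).

Much of the theory, including its kinetic version \cite{HT,HL}, starts from two identities:
\begin{equation}\label{identities}
\frac d{dt}\sum_i v_i=0,\qquad \frac d{dt}\sum_i|v_i|^2=-\frac\lambda N\sum_{i,j}\psi_{ij}|v_i-v_j|^2 .
\end{equation}
They hold for every $N$ and for all times, whether or not the group flocks. This paper is about what remains of them when information arrives late.

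\paragraph{The delayed model.}
Let $\tb>0$, let $\tau:[0,+\infty)\to[0,\tb]$ be measurable, and set $\sigma(t)=t-\tau(t)$. Pignotti and Tr\'elat \cite{PT} studied the system
\begin{equation}\label{model}
\boxed{\begin{aligned}
\dot x_i(t)&=v_i(t),\\
\dot v_i(t)&=\frac\lambda N\sum_{j\ne i}\psi_{ij}(\sigma(t))\big(v_j(\sigma(t))-v_i(t)\big),\qquad i=1,\dots,N.
\end{aligned}}
\end{equation}
We fix $M>0$ and take the initial history of each agent in
\[
\Omega=\big\{(x,v)\in C([-\tb,0];\R^{2d})\ \big|\ x\text{ is $M$-Lipschitz and }|v|\le M\big\}.
\]
For a nonnegative, bounded and Lipschitz potential the solution is unique and global, and the velocities stay in the convex hull of their initial values. In particular $|v_i|\le M$ at all times.

Each agent in \eqref{model} compares its present velocity with past velocities of the others, and this destroys both identities \eqref{identities}. The loss of the first is identified in \cite{PT} as the main difficulty of the model. That paper proves exponential decay of the velocity variance when the Fiedler number is bounded below, $|\tau'|\le c<1$, and $\tb$ is smaller than a threshold independent of $N$. It ends by asking for the mean-field limit of \eqref{model} and for an extension of the analysis to that limit.

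\paragraph{State of the art.}
Three lines of work are relevant.

The first uses diameters. For closely related systems, flocking under restrictions on the delay or on the data was obtained in \cite{CH}. Rodriguez Cartabia \cite{RC} then proved it for every constant delay when $\int^\infty\psi=\infty$, with a rate independent of $N$, and Continelli \cite{Co} treated variable delays. See \cite{CHP} for recent references. These arguments rely on the weakest link of the group. They degenerate when the group is very extended or breaks up, and they locate the final velocity only through the convex hull of the initial ones.

The second concerns linear averaging with fixed $N$. For constant weights and delays there is a modified conserved quantity \cite{At}. For variable reciprocal weights, consensus criteria are robust to bounded delays \cite{PC}. Without delay, the reciprocal case is handled by sums of the ordered states with geometric coefficients \cite{HeT}, or by absolute probability sequences \cite{TN}. These two tools give constants that are exponential in $N$.

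The third is kinetic. A Vlasov equation is derived in \cite{CH} when the agent's own position is not delayed. Mean-field limits for laws of trajectories are constructed in \cite{PRS,Ha} for other delayed systems. Flocking for data with unbounded support is studied, without delay, in \cite{HW,Ma}.

We know of no earlier substitute for \eqref{identities} in \eqref{model} that is uniform both in $N$ and in time and needs no connectivity assumption, even for small delays.

\paragraph{Framework and plan of the paper.}
Except in Section \ref{sec:counter}, we assume that
\begin{equation}\label{P}
\begin{gathered}
\psi:[0,+\infty)\to(0,1]\text{ is Lipschitz and nonincreasing},\qquad\psi(0)=1,\\
\psi(r)\psi(s)\le K_0\,\psi(r+s)\qquad\forall\, r,s\ge0 .
\end{gathered}
\end{equation}
The last condition is Peetre's inequality. It holds for $(1+r^2)^{-\beta}$ with $K_0=2^\beta$, for every $\beta\ge0$, and for $e^{-r}$ with $K_0=1$. It says that two agents who communicate with a third also communicate with each other.

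Section \ref{sec:main} contains the main result, Theorem \ref{main}, which replaces \eqref{identities} by estimates valid for every bounded delay. The proof shows that the adjoint system gives each agent a mass bounded above and below independently of $N$ and of time. Adjoint masses and geometric coefficients are borrowed from \cite{TN,HeT}. The new point is that, under \eqref{P}, a geometric ratio $1+O(1/N)$ absorbs the asymmetry created by the delay.

In Section \ref{sec:kin} we address the kinetic question of \cite{PT}, and use Theorem \ref{main} to describe the large-time behavior of the limit model. Section \ref{sec:counter} shows that some assumption on $\psi$ is necessary. Section \ref{sec:concl} collects final comments.

\section{Momentum and energy for bounded delays: adjoint analysis}\label{sec:main}

\subsection{The main result}

\paragraph{Notation.}
Set $w_{ij}(t)=\psi_{ij}(\sigma(t))$. We split the acceleration into a symmetric alignment term and the force due to outdated velocities:
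\begin{equation}\label{split}
\dot v_i=\frac\lambda N\sum_j w_{ij}(v_j-v_i)+F_i,\qquad F_i(t)=\frac\lambda N\sum_{j\ne i}w_{ij}(t)\big(v_j(\sigma(t))-v_j(t)\big).
\end{equation}
The mean velocity, the local densities and the velocity fluctuations are
\[
\bar v=\frac1N\sum_iv_i,\qquad \rho_i=\frac1N\sum_{j=1}^N\psi_{ij},\qquad
E_k(t)=\min_{u\in\R^d}\frac1N\sum_i\max_{[t-\tb,t]}|v_i-u|^k\quad(k=1,2).
\]
The Fiedler number $\mu(t)\in(0,\lambda]$ is the second smallest eigenvalue of the Laplacian matrix with off-diagonal entries $-\frac\lambda N\psi_{ij}(t)$. Finally,
\[
K=K_0/\psi(6M\tb).
\]

\begin{Theorem}\label{main}
Assume \eqref{P}. There is a constant $C\ge1$, depending only on $d$, $\lambda\tb$ and $K$, and nondecreasing in the last two, such that every solution of \eqref{model} with histories in $\Omega$ has the following properties.
\begin{enumerate}
\item[(i)] \emph{Momentum.}
\begin{gather}
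\int_0^\infty|\dot{\bar v}|\,dt\le\frac1N\sum_i\int_0^\infty|F_i|\,dt\le C\lambda\tb\,E_1(0),\label{impulse}\\
\frac1N\sum_i\int_0^\infty\rho_i|\dot v_i|\,dt\le C E_1(0).\label{variation}
\end{gather}
\item[(ii)] \emph{Influence.} For every $T>0$ there are nonnegative measures $\nu_1,\dots,\nu_N$ on $[-\tb,0]$, whose masses lie in $[1/C,C]$ and add up to $N$, such that
\begin{equation}\label{convex}
\sum_i\phi(v_i(T))\le\sum_i\int\phi(v_i)\,d\nu_i\qquad\text{for every convex }\phi:\R^d\to\R .
\end{equation}
In particular $\bar v(T)=\frac1N\sum_i\int v_i\,d\nu_i$.
\item[(iii)] \emph{Energy.} For all $t\ge0$,
\begin{equation}\label{energy}
\frac\lambda{N^2}\sum_{i,j}\int_0^\infty\psi_{ij}|v_i-v_j|^2\,ds\le CE_2(0),\qquad
E_2(t)\le CE_2(0)\exp\Big(-\frac1C\int_0^t\mu\Big).
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{Remark}{\rm
By (i), the mean velocity moves by $O(\tb)$ during the whole evolution as $\tb\to0$, uniformly in $N$ and in the initial positions. By (iii), the variance tends to zero whenever $\int^\infty\mu=\infty$. If $\mu\ge\gamma>0$, it decays at rate $\gamma/C$. For potentials satisfying \eqref{P}, this removes the smallness and the regularity of the delay from \cite[Theorem 2.1]{PT}, at the price of a constant that depends on $M$.}
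\end{Remark}

\subsection{Proof of Theorem \ref{main}}

Write $a=\lambda\tb$. Distances between agents change by at most $6M\tb$ in a time $3\tb$, so \eqref{P} gives
\begin{equation}\label{slow}
\psi_{ij}(t)\le K\psi_{ij}(s)\qquad\text{if }|t-s|\le3\tb .
\end{equation}
Using also the triangle inequality, we get, for all indices,
\begin{equation}\label{trans}
w_{ij}(t)\le Kw_{ij}(s)\quad\text{if }|t-s|\le2\tb,\qquad w_{ij}(t)w_{il}(t)\le Kw_{jl}(t).
\end{equation}
Let $W(t)$ be the symmetric matrix $(w_{ij}(t)/N)$, diagonal included. Inequalities between vectors or matrices are meant entrywise. Thus $W(t)^2\le KW(t)$.

To obtain $L^1$ estimates we need the adjoint of a slightly perturbed system. Fix $T>0$ and measurable coefficients $b_{ij}$ on $[0,T]$ with $b_{ii}=0$ and
\begin{equation}\label{b}
\frac\lambda Nw_{ij}(t)\Big(1-\frac12\rho_i(\sigma(t))\Big)\le b_{ij}(t)\le\frac\lambda Nw_{ij}(t),\qquad i\ne j.
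\end{equation}
Let $D_i=\sum_jb_{ij}\le\lambda$. By Picard iteration, the Volterra system
\begin{equation}\label{p}
p_i(t)=e^{-\int_t^TD_i}+\sum_j\int_t^T\one_{\{\sigma(s)\ge t\}}\,e^{-\int_t^{\sigma(s)}D_i}\,b_{ji}(s)p_j(s)\,ds
\end{equation}
has a unique bounded measurable solution on $[0,T]$, and this solution is positive. Set
\begin{equation}\label{q}
q_i(t)=p_i(t)+\sum_j\int_t^T\one_{\{\sigma(s)<t\}}\,b_{ji}(s)p_j(s)\,ds .
\end{equation}
One can picture mass moving between the agents in reversed time. Then $p_i$ is the mass held by agent $i$, while $q_i$ also counts the mass in transit towards it. Let $\nu_i$ be the measure on $[-\tb,0]$, of mass $q_i(0)$, given by
\[
\int u\,d\nu_i=p_i(0)u(0)+\sum_j\int_0^T\one_{\{\sigma(s)<0\}}\,b_{ji}(s)p_j(s)\,u(\sigma(s))\,ds .
\]

\begin{Lemma}\label{duality}
The functions $q_i$ are Lipschitz, and
\begin{equation}\label{qdot}
\dot q_i=\sum_j(b_{ij}p_i-b_{ji}p_j),\qquad q_i(T)=1,\qquad\sum_iq_i\equiv N .
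\end{equation}
Let $u_1,\dots,u_N$ be continuous on $[-\tb,T]$ and Lipschitz on $[0,T]$, and set $e_i=\dot u_i-\sum_jb_{ij}(u_j(\sigma)-u_i)$. Then
\begin{equation}\label{dual}
\sum_iu_i(T)=\sum_i\int u_i\,d\nu_i+\sum_i\int_0^Tp_ie_i\,dt .
\end{equation}
\end{Lemma}

\begin{proof}
Multiply \eqref{p} by $D_i$ and integrate over $[t,T]$. Fubini's theorem gives
\[
p_i(t)=1+\sum_j\int_t^T\big(\one_{\{\sigma(s)\ge t\}}b_{ji}p_j-b_{ij}p_i\big)\,ds,
\]
which implies \eqref{qdot}. Now multiply this identity by $\dot u_i(t)$ and integrate over $[0,T]$. With $\sigma^+=\max(\sigma,0)$, we find
\[
\int_0^Tp_i\dot u_i\,dt=u_i(T)-q_i(0)u_i(0)+\sum_j\int_0^T\big(b_{ji}p_j\,u_i(\sigma^+)-b_{ij}p_i\,u_i\big)\,ds .
\]
Summing over $i$ and subtracting $\sum_{i,j}\int_0^Tp_ib_{ij}(u_j(\sigma)-u_i)$ yields \eqref{dual}.
\end{proof}

The next lemma controls the mass in transit. Set $\tilde p_i=(1-\frac12\rho_i(\sigma))p_i$.

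\begin{Lemma}\label{transit}
There is $H\ge1$, a nondecreasing function of $a$ and $K$ only, such that on $[0,T]$
\begin{equation}\label{harnack}
\tilde p_i\ge\frac{q_i}H,\qquad \tilde p_i\ge q_i-\frac HN\sum_{l=1}^Nw_{il}(q_i+q_l).
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{p}, $p_i(s)\le e^{\lambda(s-t)}p_i(t)$ for $s\ge t$. Only times $s\le t+\tb$ contribute to \eqref{q}. Hence
\begin{equation}\label{qp}
0\le q(t)-p(t)\le A\,W(t)p(t),\qquad A=aKe^a .
\end{equation}
This gives the second inequality for any $H\ge\max(A,1)$. Since $\tilde p_i\ge p_i/2$, it remains to bound $q_i/p_i$.

If $t>T-2\tb$, then $p_i(t)\ge e^{-2a}$ and $(W(t)p(t))_i\le\frac1N\sum_jq_j=1$. So $q_i\le(1+Ae^{2a})p_i$.

If $t\le T-2\tb$, fix $i$ and set $y(s)=(W(t)q(s))_i$ for $s\in[t,t+2\tb]$. By \eqref{qdot} and \eqref{trans}, $-\dot q(s)\le\lambda KW(t)q(s)$. Therefore $-\dot y\le\lambda K^2y$, and $y(t)\le e^{2aK^2}y(s)$. Applying $W(t)$ to \eqref{qp} at time $s$ gives
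\[
y(s)\le(1+AK^2)\big(W(t)p(s)\big)_i\le K(1+AK^2)\big(W(s)p(s)\big)_i .
\]
By \eqref{b}, $\lambda(W(s)p(s))_i\le\lambda p_i(s)+2\sum_jb_{ji}(s)p_j(s)$. We integrate over $s\in[t+\tb,t+2\tb]$, where $t\le\sigma(s)\le t+2\tb$, and use \eqref{p}. The result is
\[
a\,y(t)\le e^{2aK^2}K(1+AK^2)(a+2)e^{2a}\,p_i(t).
\]
Since $q_i(t)-p_i(t)\le Ke^a\,a\,y(t)$ by \eqref{qp}, the lemma follows.
\end{proof}

The key step is an inequality at a fixed time. It shows that a set of agents cannot gain mass if the profile of $q$ is steep on both sides of it. For a set $B$ of indices we write $q(B)=\sum_{i\in B}q_i$, and we fix
\[
\kappa=112KH^4 .
\]

\begin{Lemma}\label{cut}
Let $S\subset\{1,\dots,N\}$ have complement $S'$. Suppose that, at some time and for some $\ell>0$,
\begin{align}
q(B)&\ge\ell|B|\Big(1+\frac{\kappa|B|}{2N}\Big)&&\text{for all }B\subset S,\label{above}\\
\Big(1+\frac{\kappa|B|}{2N}\Big)q(B)&\le\ell|B|&&\text{for all }B\subset S'.\label{below}
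\end{align}
Then $\sum_{i\in S,\,j\in S'}w_{ij}(\tilde p_i-q_j)\ge0$ at that time.
\end{Lemma}

\begin{proof}
Taking singletons, we see that $q_j\le\ell\le q_i$ for $i\in S$ and $j\in S'$. Let
\[
S_0=\{i\in S\mid q_i\le2H\ell\},\qquad S_0'=\{j\in S'\mid q_j\ge\ell/(2H)\}.
\]
The choices $B=S_0$ and $B=S_0'$ show that
\begin{equation}\label{small}
|S_0|,\ |S_0'|\le4HN/\kappa .
\end{equation}
If $(i,j)\in S\times S'$ is not in $S_0\times S_0'$, then $q_i\ge2Hq_j$, and the first inequality in \eqref{harnack} gives $\tilde p_i-q_j\ge q_i/(2H)$. On $S_0\times S_0'$ we use the second inequality. The sum in the statement is therefore at least $\frac1{2H}\mathcal G-H\mathcal R$, where
\[
\mathcal G=\sum_{i\in S,\,j\in S'}w_{ij}(q_i-q_j),\qquad
\mathcal R=\frac1N\sum_{i\in S_0,\,j\in S_0'}\ \sum_{l=1}^Nw_{ij}w_{il}(q_i+q_l).
\]
All terms of $\mathcal G$ are nonnegative. We split $\mathcal R$ into four parts according to $l$.

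\smallskip
\emph{Case $l\in S\setminus S_0$.} Here $q_i+q_l\le4(q_l-q_j)$ and $w_{ij}w_{il}\le Kw_{lj}$. Summing over $i$ with \eqref{small}, we bound this part by $16KH\mathcal G/\kappa$.

\emph{Case $l\in S'\setminus S_0'$.} Here $q_i+q_l\le4(q_i-q_l)$ and $w_{ij}\le1$. Summing over $j$ with \eqref{small}, we bound this part by $16H\mathcal G/\kappa$.

\emph{Case $l\in S_0$.} Here $q_i+q_l\le4H\ell$ and $w_{ij}w_{il}\le K\min(w_{ij},w_{lj})$. Fix $j$ and let $B_\theta=\{i\in S_0\mid w_{ij}>\theta\}$. By \eqref{above},
\[
\frac\ell N\sum_{i,l\in S_0}\min(w_{ij},w_{lj})=\int_0^1\frac{\ell|B_\theta|^2}N\,d\theta
\le\frac2\kappa\int_0^1\sum_{i\in B_\theta}(q_i-\ell)\,d\theta=\frac2\kappa\sum_{i\in S_0}w_{ij}(q_i-\ell).
\]
So this part is at most $8KH\mathcal G/\kappa$.

\emph{Case $l\in S_0'$.} Here $q_i+q_l\le4H\ell$ and $w_{ij}w_{il}\le\min(w_{ij},w_{il})$. For $B\subset S_0'$, \eqref{below} gives
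\[
\sum_{j\in B}(\ell-q_j)\ge\frac{\kappa|B|}{2N}q(B)\ge\frac{\kappa\ell|B|^2}{4HN}.
\]
Fixing $i$ and integrating over the sets $\{j\in S_0'\mid w_{ij}>\theta\}$, we obtain
\[
\frac\ell N\sum_{j,l\in S_0'}\min(w_{ij},w_{il})\le\frac{4H}\kappa\sum_{j\in S_0'}w_{ij}(\ell-q_j).
\]
So this part is at most $16H^2\mathcal G/\kappa$.

\smallskip
Altogether $H\mathcal R\le56KH^3\mathcal G/\kappa=\mathcal G/(2H)$.
\end{proof}

\begin{Lemma}\label{masses}
On $[0,T]$ we have $e^{-\kappa}\le q_i\le e^\kappa$ and $p_i\ge e^{-\kappa}/H$ for all $i$.
\end{Lemma}

\begin{proof}
Let $g_n=g_0e^{-\kappa n/N}$, with $g_0$ chosen so that $g_1+\dots+g_N=N$. Then $e^{-\kappa}\le g_N\le g_1\le e^\kappa$, and $G(k)=g_1+\dots+g_k$ satisfies $G(k)\ge k$, with $G(0)=0$. Consider the Lipschitz function
\[
h(t)=\max_{S\subset\{1,\dots,N\}}\Big(\sum_{i\in S}q_i(t)-G(|S|)\Big),\qquad h(T)=0 .
\]
Let $S$ be a maximizer at time $t$. Set $k=|S|$ and $\ell=g_0e^{-\kappa(k+1/2)/N}$. For $B\subset S$, comparing $S$ with $S\setminus B$ gives
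\[
q(B)\ge G(k)-G(k-|B|)=\ell\sum_{n=1}^{|B|}e^{\kappa(n-1/2)/N},
\]
and \eqref{above} follows from $e^z\ge1+z$. For $B\subset S'$, comparing $S$ with $S\cup B$ and using convexity gives
\[
q(B)\le\ell\sum_{n=1}^{|B|}e^{-\kappa(n-1/2)/N}\le\ell\int_0^{|B|}e^{-\kappa r/N}dr,
\]
and \eqref{below} follows from $1-e^{-z}\le z/(1+z/2)$ for $z\ge0$.

At almost every $t$, the derivative of $h$ equals that of $q(S)$ for any maximizer $S$. By \eqref{qdot}, \eqref{b}, the symmetry of $w$ and Lemma \ref{cut},
\[
\dot h=\sum_{i\in S,\,j\in S'}(b_{ij}p_i-b_{ji}p_j)\ge\frac\lambda N\sum_{i\in S,\,j\in S'}w_{ij}(\tilde p_i-q_j)\ge0 .
\]
Hence $h\le0$ on $[0,T]$. Taking for $S$ a singleton, and then its complement, we find $g_N\le q_i\le g_1$. The bound on $p_i$ follows from \eqref{harnack}.
\end{proof}

The three assertions of the theorem now come from \eqref{dual}, with different choices of $b$ and $u$.

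\smallskip
\emph{Proof of} (ii). Take $b_{ij}=\frac\lambda Nw_{ij}$ for $i\ne j$, and $u_i=\phi(v_i)$. Almost everywhere, $\dot u_i=\zeta\cdot\dot v_i$ for any subgradient $\zeta$ of $\phi$ at $v_i$. So $e_i\le0$ by convexity, and (ii) follows from Lemmas \ref{duality} and \ref{masses}.

\smallskip
\emph{Proof of} (i). Let $u^*$ attain the minimum in $E_1(0)$, and let $z$ be a coordinate vector of $\R^d$ or its opposite. Take
\[
u_i=z\cdot(v_i-u^*),\qquad b_{ij}=\frac\lambda Nw_{ij}\Big(1-\frac12\rho_i(\sigma)\one_{\{u_j(\sigma)>u_i\}}\Big)\quad(i\ne j).
\]
Then
\[
e_i=\frac{\lambda}{2N}\rho_i(\sigma)\sum_{j\ne i}w_{ij}\big(u_j(\sigma)-u_i\big)^+\ge\frac1{2K}\rho_i\,(\dot u_i)^+ .
\]
By (ii) with $\phi=|\cdot-u^*|$ and by Lemma \ref{masses}, the first two sums in \eqref{dual} are at most $CNE_1(0)$ in absolute value. Since $p_i\ge1/C$, we get $\sum_i\int_0^T\rho_i(z\cdot\dot v_i)^+\le CNE_1(0)$. Summing over $z$ and letting $T\to\infty$ proves \eqref{variation}.

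Next, the oscillation $o_j(t)=\max_{s\in[t-\tb,t]}|v_j(s)-v_j(t)|$ satisfies
\begin{equation}\label{osc}
o_j(t)\le\int_{(t-\tb)^+}^t|\dot v_j|\,ds+\one_{\{t\le\tb\}}\,o_j(0),
\end{equation}
and $\sum_i|F_i|\le\lambda\sum_j\rho_j(\sigma)o_j$. By \eqref{slow},
\[
\frac1N\sum_i\int_0^\infty|F_i|\,dt\le\frac{aK}N\sum_j\int_0^\infty\rho_j|\dot v_j|\,dt+2aE_1(0).
\]
This proves \eqref{impulse}, because $\dot{\bar v}=\frac1N\sum_iF_i$.

\smallskip
\emph{Proof of} (iii). Take $b$ as in (ii) and $u_i=|v_i-u^*|^2$, where $u^*$ now attains the minimum in $E_2(0)$. Then $e_i=-\sum_jb_{ij}|v_j(\sigma)-v_i|^2$. Setting
\[
\mathcal V=\frac1N\sum_i|v_i-\bar v|^2,\qquad \mathcal D=\frac\lambda{N^2}\sum_{i\ne j}w_{ij}|v_j(\sigma)-v_i|^2,\qquad \mathcal O=\frac1N\sum_jo_j^2,
\]
we obtain $\sup\mathcal V+\int_0^\infty\mathcal D\le CE_2(0)$. The Cauchy-Schwarz inequality gives $\frac1N\sum_i|\dot v_i|^2\le\lambda\mathcal D$. So \eqref{osc} yields $\sup\mathcal O+\lambda\int_0^\infty\mathcal O\le CE_2(0)$. Moreover,
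\[
2\mu\mathcal V\le\frac\lambda{N^2}\sum_{i,j}\psi_{ij}|v_i-v_j|^2\le2K(\mathcal D+\lambda\mathcal O),\qquad E_2\le2\mathcal V+2\mathcal O .
\]
The first part of \eqref{energy} follows. Any time $s\ge0$ can serve as the initial time, so there is a constant $C_1$ with
\[
\sup_{t\ge s}E_2(t)\le C_1E_2(s),\qquad\int_s^\infty\mu E_2\le C_1E_2(s).
\]
Therefore $E_2(t)\int_s^t\mu\le C_1^2E_2(s)$ for $t\ge s$. Thus $E_2$ is at least halved whenever $\int\mu$ increases by $2C_1^2$, and it grows at most by the factor $C_1$ in between. This is the second part of \eqref{energy}.\qed

\section{The kinetic model: $L^1$ analysis}\label{sec:kin}

\subsection{The main result}

The force on an agent in \eqref{model} depends on its own past position. As in \cite{PRS,Ha}, we therefore describe the population by a law on histories. Let $\pi$ be a probability measure on $\Omega$ with finite first moment for the uniform norm. A \emph{kinetic solution} is a Borel map that extends each $\omega\in\Omega$ to a continuous path $(X,V)(\cdot,\omega)$, Lipschitz for $t\ge0$, with $|V|\le M$ and
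\begin{equation}\label{kinetic}
\dot X(t)=V(t),\qquad
\dot V(t)=\lambda\,\E'\Big[\psi\big(|X(\sigma(t))-X'(\sigma(t))|\big)\big(V'(\sigma(t))-V(t)\big)\Big].
\end{equation}
Here $(X',V')$ is the path issued from $\omega'$, and $\E'$ denotes integration with respect to $\pi(d\omega')$.

Let $f(t)$ be the law of $(X(t),V(t))$, and $f_2(t)$ that of $(X(\sigma(t)),X(t),V(t))$. By the chain rule, \eqref{kinetic} implies, in the sense of distributions,
\begin{gather*}
\partial_tf+v\cdot\nabla_xf+\operatorname{div}_v\int\xi[f(\sigma(t))](y,v)\,f_2(t,dy,x,v)=0,\\
\xi[f](y,v)=\lambda\int\psi(|y-y'|)(v'-v)\,f(dy',dv').
\end{gather*}
This equation involves $f_2$, and it is \eqref{kinetic} that closes it.

We say that solutions of \eqref{model} \emph{approximate} $\pi$ if the empirical measures of their histories $\omega_1^N,\dots,\omega^N_N\in\Omega$ converge to $\pi$ in the Wasserstein distance $W_1$. Every $\pi$ can be approximated, by the law of large numbers. We then couple a uniformly distributed index $I$ with $\omega$ so that $\E\|\omega_I^N-\omega\|_\infty\to0$. The quantities $F$, $\rho$ and $E_1$ are defined as in Section \ref{sec:main}, with expectations in place of averages.

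\begin{Definition}{\rm
Two histories are \emph{equivalent} if $\int_0^\infty|V-V'|\,dt<\infty$; their relative position $X-X'$ then converges. A \emph{flock} is an equivalence class of positive measure. We denote the flocks by $\Omega_1,\Omega_2,\dots$, their masses by $m_1\ge m_2\ge\dots$, and the complement of their union by $\Omega_0$. If there is no flock, we set $m_1=0$.}
\end{Definition}

\begin{Theorem}\label{thmkin}
Assume \eqref{P}, and let $\pi$ be a probability measure on $\Omega$ with finite first moment. Below, $C$ depends only on the quantities listed in Theorem \ref{main}.
\begin{enumerate}
\item[(i)] There is a unique kinetic solution. If solutions of \eqref{model} approximate $\pi$, then for every $T>0$
\[
\lim_{N\to\infty}\E\max_{[-\tb,T]}\big(|x_I-X|+|v_I-V|\big)=0 .
\]
\item[(ii)] Almost everywhere on each flock $\Omega_n$, the velocity $V(t)$ converges to a constant $u_n$. For almost every $\omega\in\Omega_n$ and $\omega'\notin\Omega_n$, we have $|X(t)-X'(t)|\to\infty$. The rest of the population disperses:
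\[
\lim_{t\to\infty}\ \sup_{y\in\R^d}\pi\big(\Omega_0\cap\{|X(t)-y|\le R\}\big)=0\qquad\forall\,R>0 .
\]
If $\psi(r)=O(r^{-1-\delta})$ for some $\delta>0$, then $V(t)$ converges in $L^1(\pi)$ on all of $\Omega$.
\item[(iii)] If $X(0)$ lies with probability $\theta$ in a ball of radius $R$, then
\begin{equation}\label{largest}
m_1^2\ge\theta^3-\frac{CE_1(0)}{\lambda\int_{3R}^\infty\psi}.
\end{equation}
\item[(iv)] If $\int_0^\infty\psi=\infty$, then $m_1=1$ and $|u_1-\E V(0)|\le C\lambda\tb E_1(0)$. Moreover, for solutions of \eqref{model} that approximate $\pi$,
\[
\sup_{t\ge0}\E|v_I-V|\to0,\qquad \sup_{t\ge0}\big|(x_I-x_{I'})-(X-X')\big|\to0\ \text{ in probability},
\]
where $(I',\omega')$ is an independent copy of $(I,\omega)$.
\end{enumerate}
\end{Theorem}

\begin{Remark}{\rm
For $\psi(r)=(1+r^2)^{-\beta}$, the velocities thus converge in $L^1(\pi)$ for every $\beta\ge0$ and every bounded delay. The spatial support need not be bounded. For $\beta>1/2$, \eqref{largest} is an averaged form of the flocking condition of \cite{HL}. It shows that a sufficiently small proportion of outliers, placed anywhere with speeds up to $M$, can detach only a small part of an aligned group.}
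\end{Remark}

\subsection{Proof of Theorem \ref{thmkin}}

Part (i) follows from the classical argument of Dobrushin \cite{Do}. Consider the Borel extensions of the histories with $X$ being $M$-Lipschitz, $V$ continuous and $|V|\le M$. Given such an extension, define a new one by
\[
\dot{\tilde X}=V,\qquad \dot{\tilde V}=\lambda\E'\big[\psi(|X(\sigma)-X'(\sigma)|)(V'(\sigma)-\tilde V)\big].
\]
The bound $|\tilde V|\le M$ is preserved, and the integrand is Lipschitz on the set where speeds are at most $M$. The map is therefore a contraction for the supremum distance in $(t,\omega)$ with weight $e^{-\gamma t}$, if $\gamma$ is large. This gives existence and uniqueness.

The path $(x_I,v_I)$ solves \eqref{kinetic}, with $\E'$ acting on $I'$, up to the omitted diagonal term, which is at most $2\lambda M/N$. Let $e_N(t)=\E\max_{[-\tb,t]}(|x_I-X|+|v_I-V|)$. For some $c$ independent of $N$,
\[
\E\big(|\dot v_I-\dot V|+|F_I-F|+|\rho_I-\rho|\big)(t)\le c\big(e_N(t)+1/N\big).
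\]
Gronwall's lemma proves (i). The same bound lets us pass to the limit in Theorem \ref{main} on bounded intervals. Hence, for $u\in\R^d$,
\begin{equation}\label{limit}
\begin{gathered}
\int_0^\infty\E|F|\,dt\le C\lambda\tb E_1(0),\qquad\int_0^\infty\E\big[\rho|\dot V|\big]\,dt\le CE_1(0),\\
\sup_{t\ge0}\E|V(t)-u|\le C\,\E\max_{[-\tb,0]}|V-u| .
\end{gathered}
\end{equation}
From now on the delay in the velocities can be treated as an integrable external force.

Let $(X_k,V_k)$, $k=1,2,3$, be issued from independent histories $\omega_k$ with law $\pi$. Set $w_{kl}=\psi(|X_k(\sigma)-X_l(\sigma)|)$ and
\[
\Delta=\frac12\sum_{k<l}|X_k-X_l|,\qquad\Gamma=\sum_{k<l}|V_k-V_l| .
\]
Note that $|X_k-X_l|\le\Delta$ and $|\dot\Delta|\le\Gamma$.

\begin{Lemma}\label{three}
We have $\lambda\,\E\int_0^\infty\psi(\Delta)\,\Gamma\,dt\le CE_1(0)$. The same holds for \eqref{model}, with three independent uniform indices.
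\end{Lemma}

\begin{proof}
Let $n_{kl}=(V_k-V_l)/|V_k-V_l|$, with $n_{kl}=0$ if $V_k=V_l$. By \eqref{split} and an exchange of the indices $1$ and $3$, for almost every $t$,
\[
\frac d{dt}\E|V_1-V_2|=2\E[n_{12}\cdot\dot V_1]\le-\lambda\E\big[w_{13}(n_{12}-n_{32})\cdot(V_1-V_3)\big]+2\E|F| .
\]
The scalar product on the right is nonnegative, because $|\cdot-V_2|$ is convex. We may thus replace $w_{13}$ by the smaller quantity $\psi(\Delta)/K$, which is symmetric in the three indices. Exchanging $1$ with $3$, and then $1$ with $2$, we find
\[
\E\big[\psi(\Delta)(n_{12}-n_{32})\cdot(V_1-V_3)\big]=2\E\big[\psi(\Delta)\,n_{12}\cdot(V_1-V_3)\big]=\E\big[\psi(\Delta)|V_1-V_2|\big].
\]
The last term equals $\frac13\E[\psi(\Delta)\Gamma]$. It remains to integrate in time, using $\E|V_1-V_2|(0)\le2E_1(0)$ and \eqref{limit} or \eqref{impulse}.
\end{proof}

The next lemma uses the variable $x-tv$, familiar from dispersive estimates for kinetic equations \cite{Pe}.

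\begin{Lemma}\label{scatter}
If $\psi(r)=O(r^{-1-\delta})$ with $0<\delta\le1$, then $V(t)$ converges in $L^1(\pi)$.
\end{Lemma}

\begin{proof}
For $t\ge1$ let $Y=X-tV$, $\phi_t(y)=\sqrt{t+|y|^2}$, $r=|X_1-X_2|$ and $\zeta=\nabla\phi_t(Y_1)-\nabla\phi_t(Y_2)$. We have $|\zeta|\le2$. The Hessian of $\phi_t$ lies between $0$ and $t^{-1/2}\mathrm{Id}$, so $\zeta\cdot(Y_1-Y_2)\ge\sqrt t\,|\zeta|^2$. Hence
\[
t\,\zeta\cdot(V_1-V_2)\le r|\zeta|-\sqrt t\,|\zeta|^2\le2\min(r,r^2/\sqrt t)\le2r^{1+\delta}t^{-\delta/2}.
\]
Since $\dot Y=-t\dot V$ and $w_{12}\le K\psi(r)$, we get
\[
\frac d{dt}\E\phi_t(Y)\le\frac1{2\sqrt t}+\frac{\lambda t}2\E\big[w_{12}\,\zeta\cdot(V_1-V_2)\big]+t\,\E|F|\le c\,t^{-\delta/2}+t\,\E|F| .
\]
Thus $\E|Y(t)|\le c'\,t^{1-\delta/2}+\int_1^ts\,\E|F(s)|\,ds$. By \eqref{limit}, $t^{-1}\E|Y|\to0$ and $\int_1^\infty t^{-2}\E|Y|\,dt<\infty$. Now $\frac d{dt}(X/t)=-Y/t^2$, so $X/t$ converges in $L^1(\pi)$, and so does $V=X/t-Y/t$.
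\end{proof}

We turn to (ii)--(iv). By Lemma \ref{three}, $\int_0^\infty\psi(\Delta)\Gamma<\infty$ almost surely. Each passage of $\Delta$ from $R$ to $R+1$ contributes at least $\psi(R+1)$ to this integral. So either $\Delta\to\infty$, or $\Delta$ is bounded, in which case $\int_0^\infty\Gamma<\infty$. In other words,
\begin{equation}\label{alternative}
\text{almost surely, either $\omega_1,\omega_2,\omega_3$ are equivalent, or }\Delta(t)\to\infty .
\end{equation}

\emph{Proof of} (ii). For $\omega$ in a flock $\Omega_n$,
\[
\inf_t\rho(t,\omega)\ge\int_{\Omega_n}\psi\big(\sup_t|X-X'|\big)\,\pi(d\omega')>0 .
\]
By \eqref{limit}, $\dot V$ is then integrable for almost every such $\omega$. Equivalent histories must have the same limit velocity, which defines $u_n$.

On $\Omega_n\times\Omega_n\times(\Omega\setminus\Omega_n)$, \eqref{alternative} gives $\Delta\to\infty$ almost surely, while $|X_1-X_2|$ is bounded. Hence $|X_1-X_3|\to\infty$. If $\omega_1\in\Omega_0$, its class is negligible, so again $\Delta\to\infty$ almost surely. Therefore
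\[
\sup_y\pi\big(\Omega_0\cap\{|X(t)-y|\le R\}\big)^3\le\PP\big(\omega_1\in\Omega_0,\ \Delta(t)\le3R\big)\to0 .
\]
The last assertion of (ii) is Lemma \ref{scatter}.

\smallskip
\emph{Proof of} (iii). The three histories are equivalent with probability $\sum_nm_n^3\le m_1^2$. By \eqref{alternative}, the event $\{\Delta(0)\le3R,\ \Delta\to\infty\}$ has probability at least $\theta^3-m_1^2$. On it, $\int_0^\infty\psi(\Delta)\Gamma\ge\int_{3R}^\infty\psi$. Lemma \ref{three} gives \eqref{largest}, the fraction being zero if $\psi$ is not integrable.

\smallskip
\emph{Proof of} (iv). Letting $R\to\infty$ in \eqref{largest} gives $m_1=1$. The bound on $u_1$ follows from $\frac d{dt}\E V=\E F$ and \eqref{limit}. By dominated convergence,
\[
\varepsilon(T)=\E\max_{[T-\tb,T]}|V-u_1|\longrightarrow0\qquad\text{as }T\to\infty .
\]
For fixed $T$, the corresponding quantity for $N$ agents tends to $\varepsilon(T)$, by (i). Taking $T$ as initial time in \eqref{convex} and \eqref{limit}, we get $\limsup_N\sup_{t\ge T}\E|v_I-V|\le C\varepsilon(T)$. Together with (i), this proves the claim on velocities.

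For the positions, fix $\eta\in(0,1)$. Since $m_1=1$, there is $R$ with $\PP(\sup_t\Delta\ge R)\le\eta$. Consider the event
\[
\Delta(T)\le R+1,\qquad\int_T^\infty\psi(\Delta)\Gamma\,dt\le\eta\,\psi(R+2).
\]
On it, $\Delta$ cannot reach $R+2$ after time $T$, and so $\int_T^\infty\Gamma\le\eta$. By Lemma \ref{three} started at $T$, and Markov's inequality, its complement has probability at most
\[
\eta+\frac{C\varepsilon(T)}{\lambda\eta\,\psi(R+2)}.
\]
By (i), the same bound holds for the upper limit, as $N\to\infty$, of the corresponding probability for \eqref{model}. Choose $T$ so that the bound is below $2\eta$. For large $N$, outside an event of probability at most $4\eta$, both $X-X'$ and $x_I-x_{I'}$ move by at most $\eta$ after time $T$. On $[0,T]$ we apply (i).\qed

\section{A counterexample}\label{sec:counter}

The potentials of \cite{PT} are only assumed positive, continuous and bounded. In that class, an arbitrarily small delay allows a small minority to impose its velocity on the whole group.

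\begin{Theorem}\label{counter}
Let $d=1$, $\lambda>0$, and let the delay be a constant $\tau>0$. There is a locally Lipschitz potential $\psi:[0,+\infty)\to(0,1]$ with the following property. For every $\varepsilon\in(0,1/2)$ there are $N$ and a solution of \eqref{model}, whose histories are uniform motions with velocities in $[0,1]$, such that
\[
\bar v(0)\ge1-\varepsilon,\qquad\text{but}\qquad 0\le v_i(t)\le\varepsilon\quad\text{for all $i$ and all large $t$}.
\]
\end{Theorem}

Here $E_1(0)\le\varepsilon$, so \eqref{impulse} holds with no constant independent of $N$.

\begin{proof}
Fix $\varepsilon$. We first prescribe symmetric weights $w_{ij}(t)\in[0,1]$, and then realize them by a potential. Take $N$ large, so that $\alpha=\lambda\tau/N<1/2$, and set $c_k=(1-e^{-k\alpha})/k\le c_1\le\alpha$.

\smallskip
\emph{An elementary move.} Suppose that the velocities $v_1<\dots<v_N$ have been constant for a time $\tau$. Fix $\Lambda\ge N$, to be chosen below, and let $k<N$ be the largest index such that
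\[
\gamma:=v_{k+1}-v_k\ge\Lambda(v_k-v_1).
\]
The index $1$ always qualifies, and maximality gives $v_N-v_1\le2(1+\Lambda)^N\gamma$. For a time $\tau$, link agent $k$ with weight $1$ to the agents $1,\dots,k-1$ and $k+1$, all other weights being zero. Then set all weights to zero for a time $\tau$. The delayed velocities are constant during the first phase, so the new velocities are
\[
v_i'=v_i+c_1(v_k-v_i)\quad(i\le k+1,\ i\ne k),\qquad v_k'=v_k+c_k\sum_{i\le k+1}(v_i-v_k),
\]
the others being unchanged. The last sum lies in $[0,\gamma]$ and $c_1+c_k<1$, so the strict order is preserved. The same is true at intermediate times, where the formulas hold with a smaller $\alpha$.

\smallskip
\emph{Iteration.} Define $z_1=1$ and $z_{k+1}=(1+\frac1N)z_kc_k/c_1$. During a move,
\[
\sum_iz_i(v_i'-v_i)\le\Big(\frac{c_1}\Lambda\sum_{i<k}z_i-\frac{z_kc_k}N\Big)\gamma\le-\eta\gamma,
\]
where $\eta>0$ does not depend on the move, provided $\Lambda$ is large enough. The velocities stay nonnegative, so the successive values of $\gamma$ are summable. Hence $v_N-v_1\to0$, and after finitely many moves
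\begin{equation}\label{final}
v_N\le\frac{\sum_iz_iv_i(0)}{\sum_iz_i}+\frac\varepsilon4 .
\end{equation}
Let $n=\lceil\varepsilon N/8\rceil$. For $k>n$, convexity gives
\[
\frac{c_k}{c_1}=\frac1k\sum_{l=0}^{k-1}e^{-l\alpha}\le\frac{1+e^{-\varepsilon\lambda\tau/8}}2=:\vartheta<1 .
\]
Thus $\sum_{i>2n}z_i\le eN\vartheta^n$, which tends to zero as $N\to\infty$, whereas $z_1=1$. Choose increasing initial velocities, the first $2n$ in $[0,\varepsilon/4]$ and the others in $[1-\varepsilon/4,1]$. For large $N$ we have $\bar v(0)\ge1-\varepsilon$. By \eqref{final}, all velocities are at most $3\varepsilon/4$ on some interval $[T-\tau,T]$.

\smallskip
\emph{The potential.} Replace the weights by smooth symmetric ones with values in $(0,1]$, close to them in $L^1(0,T)$. By Gronwall's lemma we can keep the order strict on $[-\tau,T]$, and the velocities below $\varepsilon$ on $[T-\tau,T]$. Take $R>T$ and set $x_i(t)=2^iR+\int_{-\tau}^tv_i$. For $i<j$, the function
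\[
r_{ij}(t)=x_j(t-\tau)-x_i(t-\tau)
\]
has a positive continuous derivative on $[0,T]$, and takes values in $(2^j-2^i)R+[0,T]$. These intervals are pairwise disjoint, so we may define $\psi(r_{ij}(t))=w_{ij}(t)$. For any locally Lipschitz extension of $\psi$ with values in $(0,1]$, we have solved \eqref{model} on $[0,T]$, and the velocities stay in $[0,\varepsilon]$ afterwards.

Finally, carry out this construction along a sequence $\varepsilon\to0$. Choose $R$ each time so large that the new intervals lie at distance at least $1$ beyond the previous ones. Linear interpolation then gives a single potential.
\end{proof}

\section{Conclusion and further comments}\label{sec:concl}

Under \eqref{P}, and for bounded speeds, a bounded delay changes the mass of each agent by a bounded factor, and the outdated velocities exert a finite total impulse. Neither bound depends on the size of the group, on its shape, or on whether it stays together. This is what allows the large-time analysis to pass to the kinetic model.

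The proof of Lemma \ref{masses} uses the symmetry of the weights. That symmetry comes from the choice made in \cite{PT} of delaying both positions, and our argument does not cover weights such as $\psi(|x_j(t-\tau)-x_i(t)|)$.

\paragraph{Open questions.}
The constant $C$ is explicit but doubly exponential in $\lambda\tb$, and we have not tried to optimize it. We do not know whether its dependence on $M$ can be removed, which would open the way to unbounded velocities. The potential built in Section \ref{sec:counter} oscillates, so it also remains open whether Theorem \ref{main} holds for nonincreasing potentials that violate Peetre's inequality, such as Gaussian or compactly supported ones.

\begin{thebibliography}{99}

\bibitem{At} F.~M. Atay, The consensus problem in networks with transmission delays, \emph{Philos. Trans. Roy. Soc. A} 371 (2013), 20120460.

\bibitem{CH} Y.-P. Choi and J. Haskovec, Cucker-Smale model with normalized communication weights and time delay, \emph{Kinet. Relat. Models} 10 (2017), 1011--1033.

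\bibitem{Co} E. Continelli, Asymptotic flocking for the Cucker-Smale model with time variable time delays, \emph{Acta Appl. Math.} 188 (2023).

\bibitem{CHP} E. Continelli, J. Haskovec and C. Pignotti, Consensus and flocking with transmission and reaction delays, arXiv:2604.18848.

\bibitem{CS} F. Cucker and S. Smale, Emergent behavior in flocks, \emph{IEEE Trans. Automat. Control} 52 (2007), 852--862.

\bibitem{Do} R.~L. Dobrushin, Vlasov equations, \emph{Funct. Anal. Appl.} 13 (1979), 115--123.

\bibitem{HL} S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, \emph{Commun. Math. Sci.} 7 (2009), 297--325.

\bibitem{HT} S.-Y. Ha and E. Tadmor, From particle to kinetic and hydrodynamic descriptions of flocking, \emph{Kinet. Relat. Models} 1 (2008), 415--435.

\bibitem{HW} S.-Y. Ha and X. Wang, On the weak flocking of the kinetic Cucker-Smale model in a fully non-compact support setting, arXiv:2507.07493.

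\bibitem{Ha} J. Haskovec, Cucker-Smale model with finite speed of information propagation: well-posedness, flocking and mean-field limit, arXiv:2112.12806.

\bibitem{HeT} J.~M. Hendrickx and J.~N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automat. Control} 58 (2013), 214--218.

\bibitem{Ma} I. Markou, Weak and sharp stretched-exponential flocking in the kinetic Cucker-Smale model with noncompactly supported initial data, arXiv:2611.02232.

\bibitem{Pe} B. Perthame, Time decay, propagation of low moments and dispersive effects for kinetic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 659--686.

\bibitem{PT} C. Pignotti and E. Tr\'elat, Convergence to consensus of the general finite-dimensional Cucker-Smale model with time-varying delays, \emph{Commun. Math. Sci.} 16 (2018), 2053--2076; arXiv:1707.05020.

\bibitem{PRS} J.~P. Pinasco, M. Rodriguez Cartabia and N. Saintier, Interacting particles systems with delay and random delay differential equations, arXiv:2006.08856.

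\bibitem{PC} A.~V. Proskurnikov and G. Calafiore, New results on delay robustness of consensus algorithms, arXiv:2009.02714.

\bibitem{RC} M. Rodriguez Cartabia, Cucker-Smale model with time delay, \emph{Discrete Contin. Dyn. Syst.} 42 (2022), 2409--2432; arXiv:2008.09530.

\bibitem{TN} B. Touri and A. Nedi\'c, Product of random stochastic matrices, \emph{IEEE Trans. Automat. Control} 59 (2014), 437--448.

\end{thebibliography}

\end{document}
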